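# A Short Convergence Proof for Approximate Gradient Descent with Decision-Dependent Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main convergence theorem of Liu and Zhang (2023), which bounds the distance from the iterates of approximate gradient descent (AGD) to a stable point. Earlier arguments show that the exact iteration contracts and then control the error of the approximate gradient at every decision. We contract each historical sample first. What remains is the error of estimating the mean of one fixed function of demand, so no consistency theorem for the approximate gradient is needed. We also find that the parameter condition printed in the original theorem cannot hold when there are two feasible decisions. Our proof does without it and gives the intended bound, with the same rate and error term, throughout the sharp range of sensitivity.

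*Key words:* newsvendor pricing, decision-dependent distribution, approximate gradient, stable point

## 1. Introduction

A newsvendor who sets a price also changes the demand distribution. When this response is unknown, past sales can be weighted by how closely their prices and features resemble the current ones. Liu and Zhang (2023), hereafter LZ, use such weights to average the gradients of the cost, and their AGD algorithm moves against this average.

Their analysis ends with a theorem for strongly convex costs (LZ, Theorem 3), which we take as their main theorem. It says that the iterates approach a stable point geometrically, up to an error that vanishes as the sample grows. The difficulty is that the decision enters the approximate gradient twice: it selects the weights, and it selects the function being averaged. Our aim is to remove the second dependence before any probability is used.

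### 1.1. Model and Approach Overview

Let $l(x,D)$ be the cost of decision $x$ under demand $D$. Let $G^N(x)=\sum_i w^i(x)\nabla l(x,D^i)$ be the approximate gradient and $g(x)$ its population counterpart. Given a stable point $x_{PS}$, put $h=x-x_{PS}$ and $\varphi(D)=\nabla l(x_{PS},D)$. Since the weights sum to one,

$$
\begin{aligned}
\big(x-\eta G^N(x)\big)-\big(x_{PS}-\eta g(x_{PS})\big)
={}&\sum_i w^i(x)\Big[h-\eta\big(\nabla l(x,D^i)-\varphi(D^i)\big)\Big]\\
&-\eta\Big[\sum_i w^i(x)\varphi(D^i)-g(x_{PS})\Big].
\end{aligned}
$$

For small $\eta$, strong convexity makes every bracket in the first sum shorter than $h$, whatever the data and the weights. The last bracket involves only the fixed function $\varphi$. The proof consists of bounding these two terms.

The paper makes three contributions.

1. We prove the main theorem from this identity (Lemma 2 and Theorem 3). The only statistical input is a bound for one fixed function, which we prove in full (Lemma 1).
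2. We show that the printed hypotheses of LZ's Theorem 3 are degenerate (Proposition 1). This already proves the literal statement, but says nothing about the algorithm. Theorem 3 therefore drops those restrictions and covers every constant step size.
3. For completeness, we include brief proofs of the other two theorems of LZ. They follow the original ideas, and the main proof does not use them.

Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. Theorems carry the same numbers as in LZ. All proofs are in the E-Companion.

### 1.2. Relevant Literature

Three streams of work bear on the proof.

*Decision-dependent gradient methods.* Stable points and repeated gradient descent are due to Perdomo et al. (2020). Mendler-Dünner et al. (2020) found the sharp sensitivity threshold, and Lee and Zrnic (2026) extend that analysis to drifting environments without requiring an interior stable point. LZ combine two estimates of Mendler-Dünner et al. with a gradient consistency result drawn from Bertsimas and Kallus (2020). They then analyze a recursion for squared distances in two cases.

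The closest work, and the shortest earlier argument we know, is Wood et al. (2021, Theorems 3.3 and 4.1). They obtain a recursion for unsquared distances, as we do, from a gradient deviation lemma and a contraction lemma for the population update. Their error term is the gradient error at the current iterate, on which they assume a tail bound. Applying their result to AGD thus still requires a gradient consistency theorem.

*Noise measured at the solution.* In ordinary stochastic gradient descent, it is enough to control the gradient noise at the minimizer (Bach and Moulines 2011, Needell et al. 2016). We borrow this idea and apply it to a fixed, reused sample whose weights move with the decision.

*Local averaging.* A union bound over the subsets cut out by balls or boxes is a standard way to control local averages. See Wager and Walther (2015), Jiang (2019), and especially Bettinger et al. (2025, Theorems 2 and 4). Lemma 1 is a version of this argument for mixtures of such averages.

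In summary, the tools are known. The simplification comes from the order in which they are applied.

## 2. Model Description

### 2.1. Model and Approximation

Decisions lie in a nonempty closed convex set $X\subseteq\mathbb R^d$, and demand lies in a Borel subset $\Omega$ of a Euclidean space. A decision $x$ creates a selling condition $u(x)\in\mathbb R^m$. For the newsvendor, this is the price together with the current feature. Let $P_u$ be the demand law under condition $u$, and write $\mu_x=P_{u(x)}$. The objective is

$$f(x)=\mathbb E_{\mu_x}\,l(x,D).$$

Each $l(y,\cdot)$ is integrable under each $\mu_x$. Where it appears, $x^*$ is a minimizer of $f$ over $X$. A point $x_{PS}$ is *stable* if it minimizes $y\mapsto\mathbb E_{\mu_{x_{PS}}}l(y,D)$ over $X$.

The data are pairs $(u^i,D^i)$, $i\le N$. Nonnegative weights $w^i(x)$ summing to one define the estimated law $\hat\mu_x=\sum_iw^i(x)\delta_{D^i}$.

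### 2.2. Approximate Gradient

Gradients are taken in the decision. Set

$$G^N(x)=\mathbb E_{\hat\mu_x}\nabla l(x,D),\qquad g(x)=\mathbb E_{\mu_x}\nabla l(x,D).$$

With $\Pi$ the Euclidean projection onto $X$, AGD starts from $x_N^0=x^0\in X$ and iterates

$$x_N^{k+1}=\Pi\big(x_N^k-\eta_kG^N(x_N^k)\big).\tag{1}$$

The nonnegative orthant gives Algorithm 1 of LZ, and $X=\mathbb R^d$ gives the update used in their proofs.

## 3. Convergence Analysis of the AGD Algorithm

### 3.1. Preliminaries

The first three assumptions correspond to Assumptions 1, 2 and 6 of LZ.

**Assumption 1 (Differentiation under the expectation).** The cost is differentiable in $x$. On each bounded subset of $X$, its gradient is dominated by a function of $D$ that is integrable under every $\mu_y$.

**Assumption 2 ($\epsilon$-sensitivity).** For all $x,y\in X$, $W_1(\mu_x,\mu_y)\le\epsilon\|x-y\|$.

Here $W_1$ is the infimum of $\mathbb E\|D-D'\|$ over all couplings. If $\psi$ is an integrable $K$-Lipschitz function, scalar or vector valued, every coupling satisfies $\|\mathbb E[\psi(D)-\psi(D')]\|\le K\,\mathbb E\|D-D'\|$. Hence

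$$\|\mathbb E_{\mu_x}\psi-\mathbb E_{\mu_y}\psi\|\le\epsilon K\|x-y\|.\tag{2}$$

**Assumption 3 (Lipschitz gradient).** The gradient $\nabla l(x,D)$ is $L$-Lipschitz in $x$ and $L$-Lipschitz in $D$.

Some condition on the weights is also necessary, since a single nearest neighbor does not average out the demand noise. Call a nonempty set $S=\{i\le N:u^i\in R\}$ a *cell* if $R$ is a closed ball or an axis-parallel box. All four weight functions of LZ are mixtures of averages over cells:

$$w^i(x)=\sum_{S\ni i}\frac{a_S(x)}{|S|},\qquad a_S(x)\ge0,\qquad\sum_Sa_S(x)=1.\tag{3}$$

The coefficients may depend on all the data. The following quantities are small when the cells in use are nearby and well populated:

$$b_N=\sup_{x\in X}\sum_iw^i(x)\|u^i-u(x)\|,\qquad\sigma_N=\sup_{x\in X}\sum_S\frac{a_S(x)}{|S|}.$$

**Assumption 4 (Sampling).** At least one of the following holds.

(a) Almost surely, $\sup_x\|G^N(x)-g(x)\|\to0$.

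(b) The pairs $(u^i,D^i)$ are i.i.d., $D^i$ has conditional law $P_{u^i}$, and $\Omega$ is bounded. All $u^i$ and $u(x)$ lie in a compact set $U$ on which $u\mapsto P_u$ is $W_1$-continuous. The weights have the form (3), and almost surely $b_N\to0$ and $\sigma_N\log N\to0$.

Alternative (a) is the conclusion of LZ's Proposition 1, and it is the only property of the data used in their proof of the main theorem. We allow it so that every setting they cover is covered here.

Alternative (b) assumes no consistency result, and the proof under (b) never passes through (a). Bounded demand and bounded decisions also appear in LZ's proof of their proposition. Section EC.1 gives tuning conditions under which the four weight functions satisfy (b).

**Lemma 1 (One fixed function).** *Under Assumption 4(b), every fixed Lipschitz function $\psi$ on $\Omega$, scalar or vector valued, satisfies*

$$\Delta_N(\psi):=\sup_{x\in X}\|\mathbb E_{\hat\mu_x}\psi-\mathbb E_{\mu_x}\psi\|\longrightarrow0\quad\text{almost surely.}$$

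### 3.2. Optimality Under Nonconvex Condition

Without convexity, sensitivity still limits the expected gradient at an optimum.

**Theorem 1 (Necessary condition of optimality).** *Let Assumptions 1 and 2 hold, and let $l$ be $K$-Lipschitz in $D$. Then $\langle g(x^*),y-x^*\rangle\ge-\epsilon K\|y-x^*\|$ for all $y\in X$. If $x^*$ is an interior point, as in the unconstrained problem, then $\|g(x^*)\|\le\epsilon K$.*

LZ's statement does not name the variable in which $l$ is Lipschitz. Their proof uses the demand, as ours does.

### 3.3. Convergence Under Convex Condition

#### Convex case

**Theorem 2 (Objective error).** *Let Assumptions 1, 2 and 4 hold. Let $l$ be convex in $x$ and $K$-Lipschitz in $D$, with $\|\nabla l\|\le M$, and fix step sizes $\eta_r>0$. Almost surely, if the limits $x^r=\lim_Nx_N^r$ exist, then for every $k$,*

$$\min_{0\le r\le k}f(x^r)-f(x^*)\le\frac{\epsilon K\sum_{r=0}^k\eta_r\|x^r-x^*\|}{\sum_{r=0}^k\eta_r}+\frac{\|x^0-x^*\|^2+M^2\sum_{r=0}^k\eta_r^2}{2\sum_{r=0}^k\eta_r}.$$

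#### Strongly convex case

We now turn to the main theorem. Let $l$ be $\gamma$-strongly convex in $x$ with $\gamma>0$, so that

$$\langle\nabla l(x,D)-\nabla l(y,D),\,x-y\rangle\ge\gamma\|x-y\|^2.\tag{4}$$

For a constant step size $\eta$, the constants of LZ are

$$A=\gamma-\epsilon L,\qquad B=L\sqrt{1+\epsilon^2},\qquad Q=1-2\eta A+2\eta^2B^2,$$

with $C=\sqrt Q$ when $Q>0$. Their theorem assumes that a stable point exists and that

$$A\ge2B,\qquad4B^2\eta^2-2A\eta+1=0.\tag{5}$$

For each $\xi>0$ and all large $N$, it draws one of two conclusions.

- If $Q>0$, bound (7) below holds, with the initial distance printed as $\|x_N^1-x^*\|$ (see Remark 1).
- If $Q\le0$, then $\|x_N^{k+1}-x_{PS}\|\le(1+\sqrt2)\xi\eta$ for infinitely many $k$.

**Proposition 1 (The printed hypotheses).** *Let Assumption 3 and (4) hold. If $X$ has more than one point, then $A<2B$, and $Q\ge1/2$ for every $\eta>0$. Consequently (5) forces $X$ to be a single point, and the printed theorem holds trivially.*

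The substance of the theorem is therefore the geometric bound, and it has to be proved without (5). From now on, $X$ has more than one point, so the case $Q\le0$ does not occur. Define

$$\rho=\sqrt{1-2\eta\gamma+\eta^2L^2},\qquad\lambda=\rho+\eta\epsilon L.$$

**Lemma 2 (One step under an arbitrary law).** *Let Assumptions 1 and 3 and (4) hold, let $x_{PS}$ be stable, and put $\varphi=\nabla l(x_{PS},\cdot)$. For every $x\in X$, every $\eta>0$, and every probability law $\nu$ under which $\varphi$ is integrable,*

$$\big\|\Pi\big(x-\eta\,\mathbb E_\nu\nabla l(x,D)\big)-x_{PS}\big\|\le\rho\|x-x_{PS}\|+\eta\,\|\mathbb E_\nu\varphi-g(x_{PS})\|.$$

Because $\nu$ is arbitrary, it can be the weighted sample itself. This gives the main theorem.

**Theorem 3 (Distance to stable points).** *Let Assumptions 1–4 and (4) hold, and let $x_{PS}$ be stable. Almost surely, for every $\xi>0$ there is an $N_0$ such that, for all $N>N_0$, $\eta>0$, $x^0\in X$ and $k\ge0$,*

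$$\|x_N^{k+1}-x_{PS}\|\le\lambda\|x_N^k-x_{PS}\|+\xi\eta.\tag{6}$$

*Moreover $\lambda\le C$, and $C<1$ exactly when $\eta<A/B^2$. For all such step sizes,*

$$\|x_N^{k+1}-x_{PS}\|\le C^{k+1}\|x^0-x_{PS}\|+\xi\eta\,\frac{1-C^{k+1}}{1-C}.\tag{7}$$

Step sizes with $C<1$ exist precisely when $\epsilon L<\gamma$. This range cannot be enlarged in general, even with exact gradients (Mendler-Dünner et al. 2020, Section 2.2).

**Remark 1 (The initial distance).** Iterating LZ's own recursion gives $\|x^0-x_{PS}\|$, so we read their $\|x_N^1-x^*\|$ as a misprint. It cannot be kept once (5) is dropped.

To see this, take $X=[-1,1]$, $l=x^2/2+D$, and $D$ uniform on $[x/4,\,x/4+1]$. Then $\gamma=L=1$, $\epsilon=1/4$, $G^N(x)=g(x)=x$, $x_{PS}=0$ and $x^*=-1/4$. With $\eta=1/4<A/B^2$ and $x^0=-1/3$, we get $x_N^1=x^*$. The printed bound at $k=0$ would give $1\le\xi$ for every $\xi>0$.

**Remark 2 (Comparison with earlier proofs).** Earlier proofs insert $g(x)$ between $G^N(x)$ and $g(x_{PS})$. They then need a contraction result for the population update and a uniform law for the family $\{\nabla l(x,\cdot):x\in X\}$.

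Under Assumption 4(b), our proof evaluates $g$ only at $x_{PS}$. It expands one square for a fixed demand and applies Lemma 1 once. It uses no covering of a function class, no Kantorovich–Rubinstein duality and no co-coercivity inequality.

Under Assumption 4(a), the argument reduces to a recursion of the kind in Wood et al. (2021). Their contraction lemma has $\max\{|1-\eta\gamma|,|1-\eta L|\}\le\rho$ in place of $\rho$. We claim no improvement on that rate, and (7) does not need it.

The function $\varphi$ has a direct meaning in the pricing problem. Fix the order quantity $q$, unit cost $c$, salvage value $s$ and reference price $\tilde p$. For $\kappa>0$, the cost with price adjustment is

$$l(p,D)=-p\min(D,q)+cq-s(q-D)^++\kappa(p-\tilde p)^2.$$

**Corollary 1 (Price-adjustment model).** *Let Assumptions 2 and 4(b) hold, and let $p_{PS}$ be a stable price. For every $N$ and $k$,*

$$|p_N^{k+1}-p_{PS}|\le\big(|1-2\kappa\eta|+\eta\epsilon\big)\,|p_N^k-p_{PS}|+\eta\,\Delta_N\big(\min(\cdot,q)\big).$$

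The factor is below one when $\epsilon<2\kappa$ and $0<\eta\le1/(2\kappa)$. The data affect the bound only through the error in estimated sales.

## 4. Conclusion

The convergence of AGD to a stable point follows from contracting the samples one at a time and estimating the mean of the cost gradient at that point. This gives the bound that LZ intended whenever $\epsilon L<\gamma$, without their step-size equation or their gradient consistency result. Lemma 2 holds for any law, so an extension to dependent data or unbounded demand would require only a new version of Lemma 1 for the single function $\varphi$.

# E-Companion

## EC.1. Weight Functions

This section checks the conditions on the weights in Assumption 4(b). Take $U$ to be the support of $u^1$, assumed compact and containing every $u(x)$.

*Nearest neighbors.* The weights are uniform on the smallest closed ball around $u(x)$ that holds at least $k_N$ sample points, ties included. This is one cell, so $\sigma_N\le1/k_N$.

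Suppose $k_N/\log N\to\infty$ and $k_N/N\to0$. Given $t>0$, cover $U$ by finitely many balls of radius $t$ centered in $U$. Each has positive probability, so by the strong law each eventually holds at least $k_N$ points. Then $b_N\le2t$, and hence $b_N\to0$ almost surely.

*Gaussian kernel.* Here $w^i(x)$ is proportional to $\exp(-\|u^i-u(x)\|^2/2h_N^2)$. Every nonempty set $\{i:w^i>t\}$ is a cell. Thus $w^i=\int_0^\infty\mathbb I\{w^i>t\}\,dt$ gives (3), with $\sum_Sa_S/|S|=\max_iw^i$.

Suppose $h_N\to0$ and $Nh_N^m/\log N\to\infty$. Suppose also that, for some $c_0>0$, $\mathbb P(\|u^1-u\|\le t)\ge c_0t^m$ for all $u\in U$ and $0<t\le1$. This holds, for example, for a density bounded away from zero on a box.

Cover $U$ by $O(h_N^{-m})=O(N)$ balls of radius $h_N$ centered in $U$. By Chernoff's bound, a binomial variable with mean $\theta$ falls below $\theta/2$ with probability at most $e^{-\theta/8}$. By the Borel–Cantelli lemma, almost surely all the balls eventually hold at least $c_0Nh_N^m/2$ points. The normalizing sum is then at least $c_1Nh_N^m$ for every $x$, where $c_1=c_0e^{-2}/2$. For each $t>0$,

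$$\sigma_N\le\frac1{c_1Nh_N^m},\qquad b_N\le t+\operatorname{diam}(U)\,\frac{e^{-t^2/2h_N^2}}{c_1h_N^m},$$

which gives both limits.

*Trees and forests.* A leaf is a box and a forest averages over leaves, so (3) holds. Both limits follow if the leaves containing the points $u(x)$ hold at least $k_N$ samples, with $k_N/\log N\to\infty$, and their diameters within $U$ tend to zero uniformly. These are requirements on how the trees are grown. The splits may depend on the observed demands.

## EC.2. Proofs

We use three standard facts.

- **Projection.** The map $\Pi$ is nonexpansive. If $y\in X$ and $\langle v,y'-y\rangle\ge0$ for all $y'\in X$, then $\Pi(y-v)=y$.
- **Hoeffding's inequality.** Take $n$ independent centered variables, each confined to an interval of length one. Their mean exceeds $t$ in absolute value with probability at most $2e^{-2nt^2}$ (Hoeffding 1963).
- **Counting cells.** A class of VC dimension $V$ cuts out at most $(N+1)^V$ subsets of $N$ points. Boxes in $\mathbb R^m$ have $V=2m$, and closed balls have $V=m+1$ (Devroye et al. 1996, Chapter 13; Dudley 1979). So there are at most $2(N+1)^{2m}$ cells.

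**Proof of Lemma 1.** Working coordinatewise and rescaling, we may assume that $\psi$ is scalar with values in an interval of length one. Put $\bar\psi(u)=\mathbb E_{P_u}\psi$ and $e_i=\psi(D^i)-\bar\psi(u^i)$.

Given $u^1,\dots,u^N$, the collection of cells is fixed and the $e_i$ are independent and centered. By Hoeffding's inequality and a union bound,

$$\Big|\frac1{|S|}\sum_{i\in S}e_i\Big|\le\sqrt{\frac{(m+1)\log(N+1)}{|S|}}\quad\text{for every cell }S,$$

except with probability at most $4(N+1)^{-2}$. These probabilities are summable, so almost surely the display holds for all large $N$. Averaging it with the coefficients $a_S(x)$ and using concavity of the square root gives

$$\sup_x\Big|\sum_iw^i(x)e_i\Big|\le\sqrt{(m+1)\,\sigma_N\log(N+1)}\longrightarrow0.$$

The function $\bar\psi$ is continuous on the compact set $U$. So for each $t>0$ there is a constant $c_t$ with $|\bar\psi(u)-\bar\psi(u')|\le t+c_t\|u-u'\|$ on $U$. Hence

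$$\sup_x\Big|\sum_iw^i(x)\bar\psi(u^i)-\bar\psi(u(x))\Big|\le t+c_tb_N.$$

Adding the last two bounds gives $\limsup_N\Delta_N(\psi)\le t$ for every $t>0$. ∎

**Proof of Theorem 1.** Let $y_t=x^*+t(y-x^*)$ for $0<t\le1$. Optimality and (2) give

$$0\le f(y_t)-f(x^*)\le\mathbb E_{\mu_{x^*}}[l(y_t,D)-l(x^*,D)]+t\epsilon K\|y-x^*\|.$$

Divide by $t$ and let $t\downarrow0$, using Assumption 1. At an interior point, choose $y=x^*-\tau g(x^*)$ with $\tau>0$ small. ∎

**Proof of Theorem 2.** Since $\Pi$ is nonexpansive and $\|G^N\|\le M$,

$$2\eta_r\langle G^N(x_N^r),x_N^r-x^*\rangle\le\|x_N^r-x^*\|^2-\|x_N^{r+1}-x^*\|^2+\eta_r^2M^2.$$

By convexity, the inner product is at least $\mathbb E_\nu[l(x_N^r,D)-l(x^*,D)]-o(1)$ as $N\to\infty$. Here $\nu=\mu_{x_N^r}$ under Assumption 4(a), and $\nu=\hat\mu_{x_N^r}$ under 4(b).

Because $l$ is $M$-Lipschitz in $x$, replacing $x_N^r$ by $x^r$ in the integrand costs $o(1)$. Replacing $\nu$ by $\mu_{x^r}$ also costs $o(1)$, by (2) and, under 4(b), Lemma 1. For the latter, apply the lemma to $l(y,\cdot)$ for $y$ in a countable dense subset of $X$. The Lipschitz bound extends it to all $y$ on the same event.

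By (2), $\mathbb E_{\mu_{x^r}}l(x^*,D)\le f(x^*)+\epsilon K\|x^r-x^*\|$. Letting $N\to\infty$ therefore gives

$$2\eta_r\big(f(x^r)-f(x^*)-\epsilon K\|x^r-x^*\|\big)\le\|x^r-x^*\|^2-\|x^{r+1}-x^*\|^2+\eta_r^2M^2.$$

Sum over $r=0,\dots,k$ and divide by $2\sum_r\eta_r$. ∎

**Proof of Proposition 1.** Applied to two distinct points, (4) and Assumption 3 give $0<\gamma\le L$. Thus $A\le\gamma\le L\le B<2B$. For $\eta>0$,

$$Q\ge1-2\eta B+2\eta^2B^2=\tfrac12+2\big(\eta B-\tfrac12\big)^2.$$

Under (5), $X$ is therefore a single point and all distances vanish. Also, (5) gives $\eta>0$ and $Q=-2\eta^2B^2\le0$. So the second conclusion is the one that applies, and it holds. ∎

**Proof of Lemma 2.** Stability and Assumption 1 give $\langle g(x_{PS}),y-x_{PS}\rangle\ge0$ for all $y\in X$. Hence $x_{PS}=\Pi(x_{PS}-\eta g(x_{PS}))$.

Put $h=x-x_{PS}$ and $v(D)=\nabla l(x,D)-\varphi(D)$. Since $\Pi$ is nonexpansive, the distance to be bounded is at most

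$$\big\|\mathbb E_\nu[h-\eta v(D)]-\eta\big(\mathbb E_\nu\varphi-g(x_{PS})\big)\big\|.$$

For every $D$, (4) and Assumption 3 give

$$\|h-\eta v(D)\|^2=\|h\|^2-2\eta\langle h,v(D)\rangle+\eta^2\|v(D)\|^2\le\rho^2\|h\|^2.$$

The triangle inequality finishes the proof. ∎

**Proof of Theorem 3.** The function $\varphi$ is $L$-Lipschitz, so (2) gives

$$\|\mathbb E_{\mu_x}\varphi-g(x_{PS})\|\le\epsilon L\|x-x_{PS}\|.$$

Under Assumption 4(b), Lemma 1 provides $N_0$ with $\Delta_N(\varphi)\le\xi$ for all $N>N_0$. Lemma 2 with $x=x_N^k$ and $\nu=\hat\mu_x$ yields

$$\|x_N^{k+1}-x_{PS}\|\le\rho\|x-x_{PS}\|+\eta\big(\xi+\epsilon L\|x-x_{PS}\|\big),$$

which is (6).

Under 4(a), choose $N_0$ so that $\sup_x\|G^N(x)-g(x)\|\le\xi$ for $N>N_0$. Replacing $G^N$ by $g$ in (1) moves the next iterate by at most $\xi\eta$, and Lemma 2 with $\nu=\mu_x$ again gives (6). In both cases $N_0$ does not depend on $\eta$, $x^0$ or $k$.

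To compare the constants, note that $\rho\le1+\eta L$. Therefore

$$C^2-\lambda^2=2\eta\epsilon L(1-\rho)+\eta^2L^2(1+\epsilon^2)\ge\eta^2L^2(1-\epsilon)^2\ge0.$$

Finally, $C^2=1-2\eta(A-\eta B^2)$ is below one exactly when $\eta<A/B^2$. Replacing $\lambda$ by $C$ in (6) and iterating gives (7). ∎

**Proof of Corollary 1.** In the proof of Lemma 2 we now have $v(D)=2\kappa h$, so $\rho$ may be replaced by $|1-2\kappa\eta|$. The function $\varphi(D)=2\kappa(p_{PS}-\tilde p)-\min(D,q)$ is $1$-Lipschitz, and its constant term does not affect $\Delta_N$. Take $\nu=\hat\mu_{p_N^k}$ and apply (2). ∎
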